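# A sharp threshold for the time-uniform accuracy of the extended Kalman filter in a partially observed SIS epidemic

Claude

*Autonomous unpublished manuscript*

**Abstract.** We compare the extended Kalman filter with the optimal filter in the $SI^\pm S$ epidemic, a Markov chain on a population of size $N$ in which only detected cases are observed. Observation is continuous in time and the rates are known. The filter is safeguarded so that its mean is at least one and its variance is comparable to its mean. Let $\beta$, $\rho$ and $\alpha$ be the rates of infection, undetected recovery and detection. If $\beta<\rho+\alpha/2+\sqrt{6\alpha\rho}$, the Wasserstein distance between the two filters, counted in individuals, is bounded in every $L^q$, uniformly in $N$ and in time, apart from an exponentially decaying initial term. This covers an epidemic from its first case to beyond its extinction, and the order of the bound is optimal. The threshold is sharp: at and above it, the extended Kalman filter has a spurious endemic state which needs no reported cases to persist, and the uniform bound fails. For all rates, the bound holds up to a time exponential in $N$, provided the initial overestimate is at most a small fixed fraction of $N$.

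**Keywords.** Nonlinear filtering, extended Kalman filter, state-dependent noise, stochastic epidemic, extinction, error estimate

**2020 Mathematics Subject Classification.** 60G35, 60J27, 92D30, 93E11

## 1 Introduction

The extended Kalman filter (EKF) is a common tool for estimating the number of undetected cases in an epidemic. Its usual justification is that the noise is small in a large population. This justification is missing at both ends of an epidemic. An outbreak starts from a few cases and eventually dies out, and in these phases the noise is as large as the signal. We ask how far the EKF is from the optimal filter over the whole life of an epidemic, and whether it notices when the epidemic is over.

We study the $SI^\pm S$ model, which is the motivating example of Mbouandi Njiasse, Ouabo Kamkumo and Wunderlich [9]. The number $I_t$ of undetected infected individuals is hidden, and the number $Z_t$ of detected ones is observed. The optimal filter is the conditional law $\pi_t$ of $I_t$. The EKF replaces it by a Gaussian law $\mathcal N(M_t,Q_t)$. We measure the difference by the Wasserstein distance

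$$
\Delta_t=\sup\Big\{\int h\,d\pi_t-\int h\,d\mathcal N(M_t,Q_t)\;:\;h\text{ is 1-Lipschitz}\Big\}.
$$

All quantities are counted in individuals, without normalization by the population size $N$.

**Literature review.** Picard [12, 13] compared approximate and optimal filters for diffusions with small, state-independent observation noise. The paper [9] allows state-dependent noise. For almost linear drifts and uniformly elliptic noise, it bounds the estimation error by order $\sqrt\varepsilon$. In the epidemic model $\varepsilon=1/N$, so this means $\sqrt N$ individuals. To apply that result, the authors pass to a diffusion approximation, freeze the susceptible fraction and assume that no compartment is empty.

Del Moral and Gerber [3] obtain time-uniform bounds for a linearized Kalman filter in nearly affine models with Gaussian noise. Melhani et al. [10] analyze the convergence of the EKF for a nine-compartment epidemic. Kalman-type filters for population models are developed in [4, 5, 11], and Poisson approximations are justified in the large-population limit in [16]. It is known that an EKF with a poor initial guess need not converge [7]. We are not aware of an earlier comparison with the optimal filter that is uniform through invasion and extinction.

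**Our contribution.** We work with the nonlinear Markov chain itself and with the safeguarded EKF of Definition 3.1. With $\beta,\rho,\alpha$ the rates of infection, undetected recovery and detection, put

$$
\beta^*=\rho+\frac\alpha2+\sqrt{6\alpha\rho}.
$$

1. For all rates, $\Delta_t$ is bounded in every $L^q$, independently of $N$, up to a time exponential in $N$ and apart from a decaying initial term. The initial overestimate must be at most a small fraction of $N$ (Theorem 4.1). In terms of proportions, the distance is of order $\varepsilon$.
2. The same bound holds for all times and all admissible initial data if and only if $\beta<\beta^*$. For $\beta\ge\beta^*$ it can fail even when the EKF is given the exact prior mean and variance (Theorem 5.1).
3. Let $\beta>\rho$ and let $\alpha$ be small. With probability bounded away from zero for large $N$, an EKF that starts correctly from one case ends up reporting order $N$ cases forever (Theorem 5.2).

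The proof shows that a discrete logarithmic derivative of $\pi_t$ is almost linear. The use of such derivatives, of time reversal and of integration by parts follows Picard's approach to diffusions, and the Lyapunov function $(I-M)^2/Q$ is that of [9, 13]. Our discrete derivative is built from the ratio used in [6]. The exchange of thinning for a change of rates in Lemma 4.6 is familiar for linear birth and death processes [15]. The main new steps are a contraction estimate that remains valid at the absorbing boundary (Lemma 4.7) and the identification of $\beta^*$.

**Paper outline.** Section 2 describes the model and its optimal filter, and Section 3 defines the EKF. Section 4 bounds the distance between the two filters. Section 5 treats arbitrary initial errors and extinction. The Appendix lists three standard inequalities.

## 2 The epidemic model and its optimal filter

Fix $\alpha,\beta,\rho,\rho^+>0$ and let $N\ge2$. The process $(I,Z)$ is the Markov chain on $\{(i,z)\in\mathbb N_0^2:i+z\le N\}$ with the following transitions.

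| Event | New state | Rate |
|---|---|---|
| infection | $(i+1,z)$ | $b(i)=\beta i(N-z-i)/N$ |
| undetected recovery | $(i-1,z)$ | $\rho i$ |
| detection | $(i-1,z+1)$ | $\alpha i$ |
| recovery of a detected case | $(i,z-1)$ | $\rho^+z$ |

The dependence of $b$ on $z$ is suppressed. The value $Z_0$ is deterministic and the law of $I_0$ is arbitrary. Let $D_t$ count the detections, that is, the upward jumps of $Z$. Let $\pi_t$ be the law of $I_t$ given $\mathcal F^Z_t=\sigma(Z_r:r\le t)$, and let $\widehat I_t$ be its mean.

**Remark 2.1.** The diffusion approximation cannot serve as the benchmark. In the notation of [9], its observation has quadratic variation $\varepsilon\int(\alpha Y+\rho^+Z)\,dt$. In this particular model the quadratic variation therefore does determine the signal $Y$, and the optimal filter of the approximation is a point mass.

For a function $f$ of $i$, write

$$
\nabla f(i)=f(i+1)-f(i),\qquad Rf(i)=i\big(f(i-1)-f(i)\big),\qquad \mathcal Af=b\nabla f+\rho Rf-\alpha if .
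$$

A tilde will denote the value just after a detection. By [2] or [14, Section 2], $\pi_t$ is the normalization of a measure $p_t$ which starts from the law of $I_0$ and satisfies

$$
\frac{d}{dt}p(f)=p(\mathcal Af)\ \text{ between jumps of }Z,\qquad \tilde p(i)=\alpha(i+1)p(i+1). \tag{2.1}
$$

Here $p(f)=\sum_ip(i)f(i)$, and $p$ is unchanged at downward jumps of $Z$. Up to a factor depending only on $\rho^+$ and the observed path, $p_t(i)$ is the joint density of that path and of $\{I_t=i\}$. For $t>0$ the support of $\pi_t$ is an integer interval containing $0$. Between jumps of $Z$ it is either $\{0\}$ or $\{0,\dots,N-Z_t\}$.

We abbreviate $\pi_t(f)$ to $\langle f\rangle$. Suppose that $f_t(i)$ is observable and absolutely continuous between detections. The observable intensity of $D$ is $\alpha\langle i\rangle$. Hence (2.1) shows that $\langle f\rangle$ is a local martingale plus the time integral of

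$$
\big\langle \dot f+b\nabla f+\rho Rf+\alpha i\,\big(\tilde f(i-1)-f(i)\big)\big\rangle . \tag{2.2}
$$

## 3 The extended Kalman filter and its basic properties

### 3.1 Definition of the filter

Given a mean $M$ and a variance $Q$, put

$$
K=\frac QM,\qquad m=\frac MN,\qquad s=1-\frac{Z+M}N,\qquad A=\beta(s-m).
$$

We apply the EKF of [9, Definition 3.1] to the drift and the infinitesimal covariances of the chain, using $D$ as the observation and treating $Z$ as a known input. This gives

$$
\begin{aligned}
dM&=(\beta s-\rho-\alpha)M\,dt+(K-1)(dD-\alpha M\,dt),\\
\dot Q&=2(A-\rho)Q+(\beta s+\rho)M-\alpha Q^2/M .
\end{aligned}
$$

These equations are singular at $M=0$, and a detection can make $M$ negative. We therefore keep $M\ge1$, cap $K$, and replace $s$ by $s^+=\max(s,0)$ in the noise variance. Put $\Gamma=\alpha+\beta+\rho$, fix any $\kappa\ge64\Gamma/\alpha$, and let $\kappa_0=\rho/(3\beta\kappa+\rho)$.

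**Definition 3.1.** The EKF is the law $\mathcal N(M_t,Q_t)$ with $Q=KM$, where between detections

$$
\dot M=(\beta s-\rho-\alpha K)M+a_1,\qquad 
\dot K=(\beta s-2\beta m-\rho)K+\beta s^++\rho-a_2, \tag{3.1}
$$

and at a detection

$$
\tilde M=\max(M+K-1,\,1),\qquad \tilde Q=Q. \tag{3.2}
$$

Here $a_1,a_2\ge0$ are the minimal corrections that keep $M\ge1$ and $K\le\kappa$. Thus $a_1=0$ unless $M=1$, and $a_2=0$ unless $K=\kappa$. The initial value is deterministic and *admissible*, meaning that

$$
M\ge1,\qquad \kappa_0\le K\le\kappa,\qquad \max(M,Q)\le\kappa N .
$$

For example, $Q_0=M_0\in[1,N]$ is admissible. Equation (3.1) is the projection of a locally Lipschitz equation onto a convex set, so its solution is unique.

### 3.2 Notation and elementary bounds

We write $|\cdot|_q$ for the $L^q$ norm. The positive constants $c,C$, and those implied by $O(\cdot)$, may depend on the four rates, on $\kappa$ and on the moment order $q$. They never depend on $N$, $t$ or the initial data. We also put

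$$
\phi=\frac{\beta s^++\rho}{K},\qquad \lambda=\sqrt{\alpha\rho},\qquad x=i-M .
$$

With $s^-=s^+-s$, we have for $0\le i\le N-Z$

$$
b(i)=\beta sM+Ax-\frac{\beta x^2}N,\qquad \nabla b(i)=A-\frac{\beta(2x+1)}N,\qquad s^-\le\frac{|x|}N. \tag{3.3}
$$

**Lemma 3.2.** *The EKF stays admissible, and $\tilde K$ lies between $K$ and $1$. The process $Q$ is continuous, with*

$$
\dot Q/Q=2(A-\rho)+\phi-\alpha K+a_1/M-a_2/K . \tag{3.4}
$$

*In particular $|s|,m,a_1,a_2\le C$, and $M_r\le CM_t$ whenever $|r-t|\le1$.*

*Proof.* Since $Q-(M+K-1)=(K-1)(M-1)$, the value $\tilde M$ lies between $M$ and $Q$. This proves the assertions about detections. Formula (3.4) follows from (3.1).

If $\max(M,Q)\ge\kappa N$, then $M\ge N$ and $s\le0$. Hence $\dot M<0$, and also $\dot Q<0$ if $Q\ge M$. So the bound $\max(M,Q)\le\kappa N$ persists. It gives $s\ge-m\ge-\kappa$, and therefore $\dot K\ge\rho-(3\beta\kappa+\rho)K$ below the cap. So $K\ge\kappa_0$ persists too. The last assertion follows from $|\dot Q|\le CQ$. ∎

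## 4 Distance between the extended Kalman filter and the optimal filter

Our first result places no restriction on the rates.

**Theorem 4.1.** *There are constants $\eta_0,c_0>0$ with the following property. Let $n\ge1$ and assume:*

*(A1) The initial value of the EKF is admissible, $M_0\le n$, and $I_0\le n$ almost surely.*

*(A2) $M_0-I_0\le\eta_0N$ almost surely.*

*Then for every $q\ge1$ and all $0\le t\le e^{c_0N}$,*

$$
|\Delta_t|_q+\Big|\frac{I_t-M_t}{\sqrt{Q_t}}\Big|_q\le C_q\big(1+n^2e^{-c_qt}\big), \tag{4.1}
$$

*where $C_q,c_q>0$ depend only on $q$, the rates and $\kappa$.*

**Remark 4.2.** If $I_0=M_0=1$, the right side of (4.1) is bounded from time zero. In general it is bounded after a time of order $\log n$. Since $|\widehat I_t-M_t|\le\Delta_t$, we then have

$$
\mathbb E(I_t-M_t)^2\le\mathbb E(I_t-\widehat I_t)^2+C .
$$

The order of the bound on $\Delta_t$ is optimal. Indeed, $Q_t\ge\kappa_0$, so the test function $\operatorname{dist}(\cdot,\mathbb Z)$ gives $\Delta_t\ge c$ at all times.

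The only obstruction to (4.1) is an overestimate of order $N$. Put

$$
\eta=\frac{\lambda}{2\beta},\qquad \eta_0=\frac{\kappa_0\eta^2}{2\kappa},\qquad \mathcal B=\{M-I>\eta N\}.
$$

The following lemma will also be used in Section 5.

**Lemma 4.3.** *Assume (A1). Suppose that for every $q\ge1$ there are constants $C,c$ such that*

$$
N^q\,\mathbb P(M_t-I_t>\eta N)\le C\big(1+n^qe^{-ct}\big)\qquad\text{for }0\le t\le T. \tag{4.2}
$$

*Then (4.1) holds for $0\le t\le T$, with constants independent of $T$.*

Its proof has two parts. We first control the estimation error, and then the shape of $\pi_t$.

### 4.1 The estimation error

Let $\mathcal L$ be the generator of the piecewise deterministic Markov process $(I,Z,M,K)$. In this subsection $x=I-M$. Define

$$
V=\frac{x^2}Q,\qquad H=Q-\frac\kappa2M,\qquad W=\frac{(H^+)^2}{Q}.
$$

The function $W$ controls the effect of the cap, because $W=\kappa M/4$ when $K=\kappa$.

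**Lemma 4.4.** *There is a constant $\theta>0$ such that $U=1+V+\theta W$ satisfies, for every integer $q\ge2$,*

$$
\mathcal LU^q\le-cU^q+C+CN^q\mathbf 1_{\mathcal B}.
$$

*Proof.* **The function $V$.** Write $\tilde M-M=K-1+a_0$, where $0\le a_0\le\mathbf 1_{\{M<2\}}$. By (3.1) and (3.3),

$$
\mathcal Lx=\big(A-\rho-\alpha K-\beta x/N\big)x-\alpha a_0I-a_1 .
$$

The product $-x(\alpha a_0I+a_1)$ is bounded above, since it is positive only if $I<M<2$. The jumps of $x$ are bounded and occur at rate at most $\Gamma I$. With (3.4) we obtain

$$
\mathcal LV\le-\big(\alpha K+\phi-a_2/K+2\beta x/N\big)V+C(1+I/M). \tag{4.3}
$$

We claim that $\alpha K+\phi-a_2/K\ge2\lambda$. If $a_2=0$, this follows from $\phi\ge\rho/K$. Otherwise $K=\kappa$ and $a_2/K\le\beta+\phi$, and we use $\alpha\kappa-\beta\ge2\lambda$.

Outside $\mathcal B$, the bracket in (4.3) is therefore at least $\lambda$. On $\mathcal B$ we have $|x|\le M\le\kappa N$, so $V+W\le CN$. Since $I/M\le1+C\sqrt V$,

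$$
\mathcal LV\le-\lambda V+C(1+\sqrt V)+CN\mathbf 1_{\mathcal B}. \tag{4.4}
$$

**The function $W$.** If $H>0$, then $\alpha K>32\Gamma$, $m<2$, $-2\le s\le1$ and $a_0=0$. In this case (3.4) and (3.1) give

$$
\big|\dot Q/Q+\alpha K-a_1/M\big|\le9\Gamma,\qquad 
\mathcal LM=(\beta s-\rho-\alpha)M+\alpha(K-1)x+a_1 .
$$

As $\kappa M/2<Q$, it follows that $\mathcal LH\le(11\Gamma-\alpha K)Q+C(1+|x|)$. Using $W\le H^+$, we get in all states

$$
\begin{aligned}
\mathcal LW&\le\frac{2H^+\mathcal LH}Q-W\frac{\dot Q}Q+C\frac IM\\
&\le(31\Gamma-\alpha K)W+C\sqrt{W(1+V)}+C(1+\sqrt V)\le-\frac\Gamma2W+C(1+V).
\end{aligned}
$$

**Higher powers.** For small $\theta$, this and (4.4) give $\mathcal LU\le-cU+C+CN\mathbf 1_{\mathcal B}$. The jumps of $U$ have size at most $C\sqrt{U/M}$ and total rate at most $CM\sqrt U$. Taylor's formula yields

$$
\mathcal LU^q\le qU^{q-1}\mathcal LU+CU^{q-1/2}.
$$

The claim follows from Young's inequality and the bound $U\le CN$ on $\mathcal B$. ∎

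**Lemma 4.5.** *From any state with $M-I\le\eta_0N$, the probability of entering $\mathcal B$ by time $t$ is at most $C(1+t)e^{-cN}$.*

*Proof.* Let $V_-=(x^-)^2/Q$. Its jumps have size at most $C(1+x^-)/Q\le C$, and they occur only when $I\le M+C$. The sum of its squared jumps, weighted by their rates, is thus at most $C(1+V_-)$. The computation of (4.3) gives $\mathcal LV_-\le-\lambda V_-+C$ outside $\mathcal B$. Hence, for a small constant $\vartheta>0$,

$$
\mathcal Le^{\vartheta V_-}\le\vartheta e^{\vartheta V_-}\big(-\lambda V_-/2+C\big)\le C\qquad\text{outside }\mathcal B .
$$

Initially $V_-\le x^-/\kappa_0\le\eta^2N/(2\kappa)$. On entering $\mathcal B$ we have $V_-\ge\eta^2N/\kappa$. Optional stopping completes the proof. ∎

### 4.2 The shape of the conditional law

For $t>0$ and $i$ in the support of $\pi_t$, define

$$
u(i)=\frac{(i+1)\pi(i+1)}{\pi(i)},\qquad \sigma(i)=i-u(i),\qquad w(i)=\sigma(i)-\frac{x}{K}.
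$$

The function $\sigma$ is a discrete version of $-i(\log\pi)'(i)$, and $x/K$ is its leading term under the Gaussian approximation. Both are typically of size $\sqrt M$. We shall show that their difference $w$ is of size one.

Summation by parts and (2.1) give

$$
\langle\sigma f\rangle=\langle u\nabla f\rangle=-\langle Rf\rangle,\qquad \tilde\sigma(i-1)=\sigma(i)-1. \tag{4.5}
$$

**Lemma 4.6.** *For $t\ge1$ and $q\ge2$,*

$$
\mathbb E\Big|\frac{\sigma_t(I_t)}{\sqrt{M_t}}\Big|^q\le C\sup_{t-1\le r\le t}\mathbb E\,U_r^{q/2}.
$$

*Proof.* A direct computation gives the commutator identity

$$
R\mathcal Af-\mathcal ARf=b\nabla f+\big(b(i)-b(i-1)+\alpha\big)Rf+\alpha if. \tag{4.6}
$$

For $0\le r\le t$ let

$$
\ell_r=(r-t+1)^+,\qquad \zeta_r(i)=\ell_r\big(b(i)-b(i-1)+\alpha\big)-\dot\ell_r\quad(i\ge1).
$$

Both functions are bounded and vanish before time $t-1$. For small $h$, multiply the rates of infection, undetected recovery and detection by $1+h\ell$, $1+h\zeta/\rho$ and $1-h\ell$, respectively. Let $p^h$ solve the corresponding version of (2.1), and let $\partial p$ be its derivative at $h=0$. Then $\partial p_0=0$ and

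$$
\begin{aligned}
\frac d{dr}\partial p(f)&=\partial p(\mathcal Af)+p\big(\ell b\nabla f+\zeta Rf+\ell\alpha if\big),\\
\partial\tilde p(i)&=\alpha(i+1)\big(\partial p(i+1)-\ell p(i+1)\big).
\end{aligned}
$$

By (4.5) and (4.6), the unique solution of this linear system is $\partial p_r(f)=-\ell_rp_r(Rf)$. In particular $\partial p_t(i)=\sigma_t(i)p_t(i)$.

The ratio $p^h_t(I_t)/p_t(I_t)$ is the conditional expectation, given $\mathcal F^Z_t$ and $I_t$, of the likelihood ratio of the full path. For fixed $N$ all rates are bounded, so this likelihood ratio is differentiable in $L^1$. Consequently

$$
\sigma_t(I_t)=\mathbb E\big[\Sigma\mid\mathcal F^Z_t,I_t\big].
$$

Here $\Sigma$ is the sum of the integrals over $(t-1,t]$ of $\ell_r$, $\zeta_r(I_{r-})/\rho$ and $-\ell_r$ against the compensated counts of infections, undetected recoveries and detections.

The martingale defining $\Sigma$ has bounded jumps and predictable quadratic variation at most $C\int_{t-1}^tI_r\,dr$. Jensen's inequality, Lemma 3.2 and (A.1) give

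$$
\mathbb E\Big|\frac{\sigma_t(I_t)}{\sqrt{M_t}}\Big|^q
\le C\,\mathbb E\Big|\frac{\Sigma}{\sqrt{M_{t-1}}}\Big|^q
\le C+C\,\mathbb E\Big(\int_{t-1}^t\frac{I_r}{M_r}\,dr\Big)^{q/2}.
$$

It remains to use $I/M\le CU$. ∎

We now introduce a weight $\psi$ and a function $\xi$ that will dominate all remainders:

$$
\psi=\Big(1+\Lambda\frac{M^2}{NQ}\Big)^{-1/2},\qquad \Lambda=\frac{2\beta\kappa}{\min(\alpha,\lambda)},\qquad v=\psi w,
$$

$$
\xi(i)=1+\frac{|x|+|\sigma(i)|}{\sqrt M}+\sqrt M\,\mathbf 1_{\{K=\kappa\}}.
$$

We will repeatedly use

$$
c\le\psi\le1,\qquad |w|\le C\sqrt M\,\xi,\qquad i\le M\xi,\qquad 1/N\le\kappa/M .
$$

**Lemma 4.7.** *Let $q\ge2$ be even. For $t\ge1$,*

$$
\mathbb E\langle v_t^q\rangle\le e^{-c(t-1)}\,\mathbb E\langle v_1^q\rangle+C\int_1^te^{-c(t-r)}\,\mathbb E\langle\xi_r^{2q}\rangle\,dr .
$$

*Proof.* **Evolution between jumps.** Put $\hat b(i)=b(i-1)\pi(i-1)/\pi(i)$, with $\hat b(0)=0$. The generator of the time-reversed hidden chain is

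$$
\hat Lf(i)=\hat b(i)\big(f(i-1)-f(i)\big)+\rho u(i)\nabla f(i).
$$

At the largest point of the support we have $b=u=0$, so values outside the support never matter.

By (2.1), $\dot p/p=\hat b+\rho u-b-(\alpha+\rho)i$. Taking differences in $i$ and using $\hat b(i)u(i-1)=ib(i-1)$, we get

$$
\dot u=\hat Lu+(i+1)b(i)-ib(i-1)-(\nabla b+\alpha+\rho)u .
$$

This also holds at the largest point of the support, where both sides vanish. Since $\hat Li=\rho u-\hat b$ and the second difference of $b$ is $-2\beta/N$,

$$
\dot\sigma=\hat L\sigma+\hat b-b+\alpha i-(\nabla b+\alpha)\sigma-2\beta i/N .
$$

Write $\gamma=1-1/K$. Subtracting the time derivative of $x/K$ gives

$$
\dot w=\hat Lw+\gamma(\hat b-b)+\frac{\rho i-\rho\sigma-b+\dot M}{K}+\alpha i-(\nabla b+\alpha)\sigma-\frac{2\beta i}N+\frac{x\dot K}{K^2}.
$$

Insert (3.1), (3.3) and $i=M+x$. The terms proportional to $M$ cancel, and we obtain the exact identity

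$$
\dot w=\hat Lw+\gamma\big(\hat b-b-\beta s\sigma\big)+\alpha\gamma x+(\beta m-\alpha-\phi)w+\mathcal R, \tag{4.7}
$$

where

$$
\mathcal R=\frac\beta N\Big(\frac{x^2}K+(2x+1)\sigma-2i\Big)+\frac{\beta s^-\sigma+a_1}K-\frac{a_2x}{K^2}=O(\xi^2).
$$

**Effect of a detection.** Let $j=\tilde w(i-1)-w(i)$. If $\tilde M=M+K-1$, then $1/\tilde K=1/K+\gamma/M$, and (4.5) gives $j=-\gamma(x-K)/M$. Otherwise $M<2$ and $j=O(1+|x|)$. In both cases

$$
|j|\le C\xi/\sqrt M,\qquad ij=-\gamma x+O(\xi^2). \tag{4.8}
$$

Thus the mean effect $\alpha ij$ of detections cancels the term $\alpha\gamma x$ in (4.7).

**The weight.** By (3.1), (3.4) and Taylor's formula,

$$
\begin{aligned}
\dot\psi/\psi&=-\tfrac12(1-\psi^2)\big(2\beta m-\alpha K-\phi+a_1/M+a_2/K\big),\\
\tilde\psi-\psi&=-\psi(1-\psi^2)(K-1)/M+O(M^{-2}).
\end{aligned}
$$

Let $J=\tilde v(i-1)-v(i)=\psi j+(\tilde\psi-\psi)(w+j)$. From (4.8),

$$
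|J|\le C\xi/\sqrt M,\qquad iJ=-\psi\gamma x-(1-\psi^2)(K-1)v+O(\xi^2).
$$

Also $(a_1/M+a_2/K)|v|\le C\xi^2$. Combining these relations with (4.7) yields

$$
\dot v+\alpha iJ=\hat Lv+\psi\gamma\big(\hat b-b-\beta s\sigma\big)-\chi v+O(\xi^2), \tag{4.9}
$$

where

$$
\chi=\psi^2(\alpha+\phi-\beta m)+\tfrac12(1-\psi^2)(\alpha K+\phi).
$$

We have $\psi^2m\le\kappa/\Lambda$ and $\alpha K+\phi\ge2\lambda$. By the choice of $\Lambda$, it follows that $\chi\ge\frac12\min(\alpha,\lambda)$ in every state.

**Dissipation.** Let $F(v)=v^q$. We apply (2.2) to $F(v)$ and expand $F(v+J)$ using (A.2). Note that $iJ^2\le C\xi^3$ and $i|J|^q\le C\xi^{q+1}$. By (4.5) and (4.9), the drift of $\langle v^q\rangle$ is at most

$$
E_1+E_2-q\chi\langle v^q\rangle+C\big\langle|v|^{q-1}\xi^2+|v|^{q-2}\xi^3+\xi^{q+1}\big\rangle, \tag{4.10}
$$

with

$$
E_1=\big\langle F'(v)\hat Lv+(b-\rho u)\nabla F(v)\big\rangle,\qquad 
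E_2=\psi\gamma\big\langle(\hat b-b-\beta s\sigma)F'(v)\big\rangle .
$$

Write $v_+(i)=v(i+1)$ and $B=b+\rho u$. Since $\langle\hat bf\rangle=\langle b\,f(\cdot+1)\rangle$, inequality (A.2) gives

$$
\begin{aligned}
E_1&=-\big\langle b\,[F(v)-F(v_+)+F'(v_+)\nabla v]+\rho u\,[F(v_+)-F(v)-F'(v)\nabla v]\big\rangle\\
&\le-c\,\big\langle B\big(|v|^{q-2}|\nabla v|^2+|\nabla v|^q\big)\big\rangle .
\end{aligned}
$$

The same identity and (4.5) give $E_2=\psi\gamma\langle G\,\nabla F'(v)\rangle$, where

$$
G=b-\beta su=\beta s\sigma-\beta ix/N .
$$

The first expression shows $|G|\le CB$, and the second shows $|G|\le C\sqrt M\xi$. We claim that

$$
G^2\le CB\xi^2 .
$$

If $u\ge M/2$, this follows from the second bound. If $u<M/2$, then $M/2<|u-M|=|x-\sigma|\le\sqrt M\xi$. Hence $|G|\le C\xi^2$, and we multiply by the first bound.

For any $\epsilon>0$, Young's inequality now gives, wherever $B>0$,

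$$
\begin{aligned}
|G||v|^{q-2}|\nabla v|&\le\epsilon B|v|^{q-2}|\nabla v|^2+C_\epsilon|v|^{q-2}\xi^2,\\
|G||\nabla v|^{q-1}&\le\epsilon B|\nabla v|^q+C_\epsilon|G|^qB^{1-q}\le\epsilon B|\nabla v|^q+C_\epsilon\xi^2 .
\end{aligned}
$$

Where $B=0$, also $G=0$. By (A.3), and with $\epsilon$ small, we conclude that $E_1+E_2\le C\langle|v|^{q-2}\xi^2+\xi^2\rangle$.

**Conclusion.** Another application of Young's inequality bounds (4.10) by $-c\langle v^q\rangle+C\langle\xi^{2q}\rangle$. Multiplication by $e^{ct}$, localization and Fatou's lemma give the assertion. ∎

*Proof (of Lemma 4.3).* By (A1), $U_0\le Cn^2$. Lemma 4.4, (4.2) and Gronwall's inequality give, for every $q$,

$$
\big|\sqrt{U_t}\big|_q\le C(1+ne^{-ct}),\qquad 0\le t\le T. \tag{4.11}
$$

This bounds the second term of (4.1). For $t\le1$ it also bounds the first, since $\Delta_t\le\langle|x|\rangle+\sqrt{Q_t}$ and $Q_t\le Cn$.

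Let $1\le t\le T$. We have $\xi_t(I_t)\le C\sqrt{U_t}+|\sigma_t(I_t)|/\sqrt{M_t}$. By Lemma 4.6, the bound (4.11) therefore holds for $\xi_t(I_t)$ as well. In particular $|v_1(I_1)|_q\le Cn^{3/2}$. Lemma 4.7 then gives

$$
|w_t(I_t)|_q\le C(1+n^2e^{-ct}). \tag{4.12}
$$

Let $h$ be 1-Lipschitz, and let $f$ solve the Stein equation (A.4). Using $x=K\sigma-Kw$, $Ki=Q+Kx$ and (4.5), we find

$$
\begin{aligned}
\langle h\rangle-\int h\,d\mathcal N(M,Q)&=\langle Qf'-xf\rangle\\
&=Q\big\langle f'(i)-\nabla f(i-1)\big\rangle-K\big\langle x\,\nabla f(i-1)\big\rangle+K\langle wf\rangle .
\end{aligned}
$$

The bounds in (A.4) imply

$$
\Delta_t\le1+\kappa\big\langle|x|/\sqrt Q\big\rangle+2\kappa\langle|w|\rangle .
$$

Now (4.1) follows from (4.11), (4.12) and Jensen's inequality. ∎

*Proof (of Theorem 4.1).* By (A2) and Lemma 4.5, condition (4.2) holds with $T=e^{c_0N}$ if $c_0$ is small enough. Apply Lemma 4.3. ∎

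## 5 Arbitrary initial errors and the effect of extinction

We now ask whether (A2) and the time restriction can be removed. The answer depends on the polynomial

$$
P(k)=3k^2-(2\beta-2\rho-\alpha)k+2\alpha\rho ,
$$

which is positive on $[0,\infty)$ exactly when $\beta<\beta^*$.

**Theorem 5.1.**

*(a) If $\beta<\beta^*$, then (A1) alone implies (4.1) for all $t\ge0$.*

*(b) If $\beta\ge\beta^*$, let $k_*$ be the smaller root of $P$, and put $m_*=(\beta-\rho-k_*)/\beta\in(0,1)$ and $K_*=k_*/\alpha$. For large $N$, the point $(M,K)=(Nm_*,K_*)$ is an admissible equilibrium of the EKF along the observation $Z\equiv0$. It is asymptotically stable if $\beta>\beta^*$. Moreover, for large $N$ there are admissible initial data with $M_0=\mathbb EI_0$ and $Q_0=\operatorname{Var}I_0$ for which*

$$
\liminf_{t\to\infty}\mathbb E(\widehat I_t-M_t)^2\ge cN .
$$

The reproduction number is $R_0=\beta/(\alpha+\rho)$. Part (a) includes supercritical epidemics whenever $\alpha<24\rho$. For $\alpha=\rho$, for example, it covers $R_0<(3+2\sqrt6)/4\approx1.97$. On the other hand,

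$$
2(\alpha+\rho)-\beta^*=\big(\sqrt\rho-\sqrt{3\alpha/2}\big)^2 ,
$$

so the spurious equilibrium exists whenever $R_0\ge2$.

The example in part (b) uses a specially chosen prior. At low detection rates the failure also occurs for an ordinary outbreak.

**Theorem 5.2.** *Fix $\beta>\rho>0$ and $\rho^+>0$. There are $\alpha_0,p_0>0$ with the following property. Let $0<\alpha<\alpha_0$, $I_0=M_0=Q_0=1$ and $Z_0=0$. Then, for all sufficiently large $N$,*

$$
\mathbb P\Big(M_t\ge\frac{\beta-\rho}{2\beta}N\ \text{ for all }t\ge N\Big)\ge p_0,
$$

*although almost surely $I_t=0$ for all large $t$.*

We do not determine the exact set of rates for which this particular initial condition leads to failure.

Part (a) of Theorem 5.1 rests on the following lemma.

**Lemma 5.3.** *Let $\beta<\beta^*$ and $\tau=\inf\{t:M_t-I_t\le\eta_0N\}$. There are constants $T_0,N_0$ such that $\mathbb P(\tau\le T_0)\ge1/2$ for all $N\ge N_0$ and all admissible initial states.*

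*Proof.* **Passage to a deterministic system.** We use the fluid limit argument of Kurtz [8]. If the claim fails, then for each integer $j$ there are $N_j\ge j^4$ and an initial state with $\mathbb P(\tau>j)>1/2$.

The process $(I,Z,M,Q)/N$ is bounded, has bounded drift, and has jumps of size $O(1/N)$ at rate $O(N)$. By Doob's inequality, its martingale part exceeds $1/j$ on $[0,j]$ with probability $O(j^3/N_j)$. For large $j$ we can therefore select a path with $\tau>j$ whose martingale part is at most $1/j$ on $[0,j]$. Along this path $M>\eta_0N_j$, so the floor on $M$ is inactive.

By the Arzelà–Ascoli theorem, a subsequence converges locally uniformly to a bounded Lipschitz function $(y,z,m,Km)$ on $[0,\infty)$. The limit satisfies $m-y\ge\eta_0$ and

$$
\begin{aligned}
\dot y&=\big(\beta(1-y-z)-\alpha-\rho\big)y,\qquad \dot z=\alpha y-\rho^+z,\\
\dot m&=(\beta s-\rho-\alpha K)m+\alpha(K-1)y,\\
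\tfrac d{dt}(Km)&=m\big(2(A-\rho)K+\beta s^++\rho-\alpha K^2\big)\qquad\text{when }K<\kappa ,
\end{aligned}
$$

where $s=1-z-m$. In particular,

$$
\frac d{dt}(m-y)=g\,(m-y),\qquad g=\beta(1-y-z-m)-\rho-\alpha K. \tag{5.1}
$$

**Convergence of the epidemic.** The pair $(y,z)$ converges to an equilibrium. If $y(0)=0$ or $\beta\le\alpha+\rho$, then $\dot y\le-\beta y^2$ and the limit is $(0,0)$. Otherwise let $(\bar y,\bar z)$ be the positive equilibrium. The function $y-\bar y\log y+\frac\beta{2\alpha}(z-\bar z)^2$ has derivative

$$
-\beta(y-\bar y)^2-\frac{\beta\rho^+}\alpha(z-\bar z)^2 ,
$$

which gives convergence to $(\bar y,\bar z)$.

**The sign of $g$.** Consider a state in which $(y,z)$ is an equilibrium, $m-y\ge\eta_0$ and $g=0$. Put $k=\alpha K$ and $\mu=\beta(1-y-z)-\rho\le\beta-\rho$. Then

$$
\beta m=\mu-k,\qquad \beta s=\beta y+\rho+k>0,\qquad K\le\beta/\alpha<\kappa .
$$

By (5.1), $\dot m=0$ in this state. Therefore

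$$
-\dot g=\alpha\dot K=3k^2-(2\mu-\alpha)k+2\alpha\rho+\beta y(2k+\alpha)\ge\min_{[0,\infty)}P>0 .
$$

By continuity and compactness, there are $c,t_0>0$ such that $\dot g\le-c$ whenever $t\ge t_0$ and $|g|\le c$. Hence either $g>c$ for all $t\ge t_0$, or $g\le-c$ for all large $t$. By (5.1), both alternatives contradict $\eta_0\le m-y\le\kappa$. ∎

*Proof (of Theorem 5.1).* (a) We verify (4.2) for all $t$. This is trivial for $N<N_0$, so let $N\ge N_0$. Starting at time $t-\min(t,N)$, apply Lemma 5.3 repeatedly, and apply Lemma 4.5 once $M-I\le\eta_0N$. The strong Markov property gives

$$
\mathbb P(M_t-I_t>\eta N)\le2^{-\lfloor\min(t,N)/T_0\rfloor}+C(1+N)e^{-cN}.
$$

This proves (4.2) if $t\ge N$ or $n\ge\eta_0N$. If $t<N$ and $n<\eta_0N$, then Lemma 4.5 applies from time zero. Lemma 4.3 now gives the result.

(b) Put $\delta=\beta-\rho$. Along $Z\equiv0$, and where no safeguard acts, (3.1) reads

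$$
\dot m=(\delta-\beta m-\alpha K)m,\qquad \dot K=(\delta-3\beta m)K+\beta(1-m)+\rho .
$$

On the line $\beta m=\delta-\alpha K$ we have $\alpha\dot K=P(\alpha K)$. Since $0<k_*\le(2\delta-\alpha)/6$, the point $(m_*,K_*)$ is an equilibrium with $0<m_*<1$ and $K_*<\kappa$. Also $K_*\ge\kappa_0$, because $\dot K>0$ for $K<\kappa_0$. The Jacobian there is

$$
\begin{pmatrix}-\beta m_*&-\alpha m_*\\-\beta(3K_*+1)&3k_*-2\delta\end{pmatrix}.
$$

Its trace is negative. Its determinant is $-\beta m_*P'(k_*)$, which is positive if $\beta>\beta^*$.

Finally, take $Z_0=0$, $M_0=Nm_*$ and $Q_0=K_*M_0$. Give $\{I_0=0\}$ the probability $\omega=Q_0/(2M_0^2)$, which is of order $1/N$. To match $M_0$ and $Q_0$, the law of $I_0$ given $I_0\ge1$ needs mean $M_0/(1-\omega)$ and a variance asymptotic to $Q_0/2$. Such a law on $\{1,\dots,N\}$ exists for large $N$, since at this mean all variances from $1/4$ up to order $N^2$ are attainable.

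On $\{I_0=0\}$ we have $M_t=M_0$ for all $t$. Moreover $\widehat I_t\to0$ in $L^2$, because the epidemic dies out. Hence

$$
\liminf_{t\to\infty}\mathbb E(\widehat I_t-M_t)^2\ge\omega M_0^2=Q_0/2 .\qquad\blacksquare
$$

*Proof (of Theorem 5.2).* Put

$$
\delta=\beta-\rho,\qquad L=\frac{\delta N}\beta,\qquad K_1=\frac{4(\beta+\rho)}\delta,\qquad \epsilon=\frac{\min(\delta,\delta^2)}{16\beta}.
$$

Assume $\alpha K_1\le\delta/16$, which implies $\alpha\le\delta/32$. Probabilities tending to one refer to $N\to\infty$ with fixed rates.

**Detections are always rare.** From any state, $I$ reaches zero within one time unit with probability at least $e^{-\beta N}(1-e^{-\rho})^N=e^{-C_1N}$, where $C_1$ does not depend on $\alpha$. So extinction occurs before time $e^{2C_1N}$ with probability tending to one.

Detections occur at rate at most $\alpha N$. For each integer $k\ge0$, the variable $Z_k+D_{k+1}-D_k$ is thus dominated by a Poisson variable with mean $\alpha N(1+1/\rho^+)$. It exceeds $\epsilon N$ with probability at most

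$$
\big(e\alpha(1+1/\rho^+)/\epsilon\big)^{\epsilon N}\le e^{-3C_1N},
$$

provided $\alpha$ is small enough. There are no detections after extinction. Hence, with probability tending to one,

$$
Z_t\le\epsilon N\ \text{ for all }t,\qquad D_{k+1}-D_k\le\epsilon N\ \text{ for all }k. \tag{5.2}
$$

**The filter follows a major outbreak.** While $I\le7L/8$ and $Z\le\epsilon N$, the infection rate per infective is at least $\rho+\delta/16$. The removal rate per infective is at most $\rho+\delta/32$. Let $2p_0>0$ be the survival probability of the linear birth and death process with these two rates. By comparison, $I$ exceeds $7L/8$ before time $N$ with probability at least $2p_0-o(1)$.

By the gambler's ruin estimate, each later excursion below $7L/8$ reaches $13L/16$ with probability at most $e^{-cN}$, as long as $Z\le\epsilon N$. The expected number of jumps before time $2N$ is $O(N^2)$, so with probability tending to one no excursion does so by then.

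Next, stop the process when it enters $\mathcal B$ or when $|I-M|$ exceeds $L/16$. At that time $U\ge cN$, and before it $\mathcal LU^2\le C$ by Lemma 4.4. The probability of stopping before time $2N$ is therefore $O(1/N)$. Altogether, with probability at least $2p_0-o(1)$, (5.2) holds and $M\ge3L/4$ on $[N,2N]$. We work on this event.

**The filter cannot return.** While $M\ge L/2$, we have $\dot K\le-\delta K/2+\beta+\rho$. This is at most $-(\beta+\rho)$ when $K\ge K_1$, and detections move $K$ towards $1<K_1$. Thus $K_{2N}\le K_1$ for large $N$, and $K\le K_1$ persists as long as $M\ge L/2$.

If $K\le K_1$ and $L/2\le M\le3L/4$, then

$$
\dot M\ge(\delta-\beta m-\beta\epsilon-\alpha K_1)M\ge\delta L/16\ge\epsilon N .
$$

A detection lowers $M$ by at most one. By (5.2), a time interval of length $r$ contains at most $\epsilon N(r+2)$ detections. So during any stay in $[L/2,3L/4]$, the process $M$ loses at most $2\epsilon N\le L/8$. For large $N$ it therefore never falls below $L/2$. ∎

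## Appendix: Standard inequalities

**Martingale moments.** Let $Y$ be a square-integrable martingale starting at zero, with predictable quadratic variation $\langle Y,Y\rangle$. For $q\ge2$, the Burkholder–Rosenthal inequality states that

$$
\mathbb E|Y_t|^q\le C_q\Big(\mathbb E\langle Y,Y\rangle_t^{q/2}+\mathbb E\sup_{r\le t}|Y_r-Y_{r-}|^q\Big). \tag{A.1}
$$

**Even powers.** Let $F(a)=a^q$ with $q\ge2$ even. For real $a,h$,

$$
c_q\big(|a|^{q-2}h^2+|h|^q\big)\le F(a+h)-F(a)-F'(a)h\le C_q\big(|a|^{q-2}h^2+|h|^q\big), \tag{A.2}
$$

$$
|F'(a+h)-F'(a)|\le C_q\big(|a|^{q-2}|h|+|h|^{q-1}\big). \tag{A.3}
$$

Indeed, the middle term of (A.2) equals $q(q-1)h^2\int_0^1(1-r)|a+rh|^{q-2}dr$. The integral is positive, continuous and homogeneous of degree $q-2$ in $(a,h)\ne0$. Inequality (A.3) follows from the mean value theorem. In the outer terms of (A.2), $|a|$ may be replaced by $|a+h|$ after changing the constants.

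**The Stein equation.** Let $h$ be 1-Lipschitz. By [1, Lemma 2.4] and rescaling, there is a function $f$ with Lipschitz derivative such that

$$
\begin{gathered}
Qf'(r)-(r-M)f(r)=h(r)-\int h\,d\mathcal N(M,Q),\\
\|f\|_\infty\le2,\qquad\|f'\|_\infty\le Q^{-1/2},\qquad\|f''\|_\infty\le2/Q .
\end{gathered} \tag{A.4}
$$

## References

[1] L. H. Y. Chen, L. Goldstein and Q.-M. Shao, *Normal Approximation by Stein's Method*, Springer, 2011.

[2] F. Confortola and M. Fuhrman, Filtering of continuous-time Markov chains with noise-free observation and applications, *Stochastics* 85 (2013), 216–251.

[3] P. Del Moral and M. Gerber, A perturbation theory for Feynman–Kac models and their particle interpretations, arXiv:2610.21587, 2026.

[4] D. Ebeigbe, T. Berry, S. J. Schiff and T. Sauer, A Poisson Kalman filter for disease surveillance, arXiv:2003.11194, 2020.

[5] P. Fearnhead, V. Giagos and C. Sherlock, Inference for reaction networks using the linear noise approximation, *Biometrics* 70 (2014), 457–466.

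[6] I. Kontoyiannis, P. Harremoës and O. Johnson, Entropy and the law of small numbers, *IEEE Transactions on Information Theory* 51 (2005), 466–472.

[7] A. J. Krener, The convergence of the extended Kalman filter, in *Directions in Mathematical Systems Theory and Optimization*, Springer, 2003, 173–182.

[8] T. G. Kurtz, Solutions of ordinary differential equations as limits of pure jump Markov processes, *Journal of Applied Probability* 7 (1970), 49–58.

[9] I. Mbouandi Njiasse, F. Ouabo Kamkumo and R. Wunderlich, Convergence of the extended Kalman filter with small and state-dependent noise, arXiv:2511.10814, 2025.

[10] L. R. Melhani, A. Sferlazza, D. Persano Adorno, F. D'Ippolito, A. Lo Burgio and A. Firenze, Extended Kalman filter-based state estimation for a nine-compartment nonlinear epidemic model, arXiv:2606.16305, 2026.

[11] F. Ouabo Kamkumo, I. Mbouandi Njiasse and R. Wunderlich, Estimating unobservable states in stochastic epidemic models with partial information, arXiv:2506.00906, 2025.

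[12] J. Picard, Nonlinear filtering of one-dimensional diffusions in the case of a high signal-to-noise ratio, *SIAM Journal on Applied Mathematics* 46 (1986), 1098–1125.

[13] J. Picard, Efficiency of the extended Kalman filter for nonlinear systems with small noise, *SIAM Journal on Applied Mathematics* 51 (1991), 843–885.

[14] M. Rathinam and M. Yu, State and parameter estimation from exact partial state observation in stochastic reaction networks, arXiv:2010.04346, 2020.

[15] T. Stadler, On incomplete sampling under birth–death models and connections to the sampling-based coalescent, *Journal of Theoretical Biology* 261 (2009), 58–66.

[16] M. Whitehouse, N. Whiteley and L. Rimella, Consistent and fast inference in compartmental models of epidemics using Poisson approximate likelihoods, arXiv:2205.13602, 2022.
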